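# Risk-free Measurement-based Control of Linear Quantum Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a classical controller can remove the breakdown point of quantum risk-sensitive control. The plant is an open quantum harmonic oscillator driven by vacuum fields, the controllers are linear, time invariant and of any finite order, and the criterion is the quadratic-exponential cost rate in its frequency-domain form. Under standard regularity assumptions, we prove that the problem is feasible for all values of the risk sensitivity parameter if and only if some controller is *risk-free*, meaning that the variance of the integral quadratic cost stays bounded as the horizon grows. This is equivalent to explicit matrix equations, which are decided by a semidefinite program and a rank test, and which yield a controller of at most four times the plant order. All risk-free controllers have the same cost rate. It is at most twice the optimal rate and is asymptotically optimal for large risk sensitivity. For every stable one-mode plant and positive definite error weight, we obtain an ideal homodyne measurement, using one additional vacuum channel, and a risk-free observer of order at most three. This existence statement fails for two modes.

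## 1. Introduction

Open quantum harmonic oscillators (OQHOs) are described by linear quantum stochastic differential equations driven by bosonic fields (Parthasarathy, 1992; James et al., 2008). When commuting output quadratures are measured and fed back through a classical controller, mean square costs lead to a linear quadratic Gaussian (LQG) theory close to the classical one (Edwards and Belavkin, 2005; Wiseman and Doherty, 2005). Noncommutativity matters more for the higher moments of the cost.

These moments are penalized in risk-sensitive control (Jacobson, 1973; Whittle, 1990). Its quantum versions use either time-ordered exponentials (James, 2004) or the quadratic-exponential functional (QEF), which is the exponential moment of an integral quadratic cost (Vladimirov et al., 2017, 2021). Vladimirov, James and Petersen (2019) posed the problem of minimizing the frequency-domain QEF rate by measurement-based feedback and found first-order optimality conditions. They also observed that the controller, although classical, changes the two-point commutators of the system. Their problem, like its coherent counterpart (Vladimirov and Petersen, 2023), includes a spectral constraint which requires the risk sensitivity parameter $\theta$ to be small enough.

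Classically, this constraint is an $\mathcal H_\infty$-norm bound (Glover and Doyle, 1988), and every closed-loop system with a nonzero cost violates it beyond a finite *breakdown point*. A quantum system need not do so: the photon number of a passive system in vacuum does not fluctuate. We ask whether a classical controller can create such behaviour through its influence on the commutators. We know of no earlier treatment of this question.

We answer it for vacuum inputs and finite-order linear controllers, under the regularity assumptions of Sections 2 and 4. Feasibility for all $\theta$, with a controller that may depend on $\theta$, is equivalent to the existence of one controller under which the cost has bounded variance. We give an algebraic criterion, construct the controller and compute its cost. The criterion restricts the measurement, so we also study how to choose the latter in filtering problems.

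The closest work on choosing the measurement is that of Wiseman and Doherty (2005), who optimize it for the mean square cost. Yamamoto (2014) showed that measurement-based feedback cannot create several other exact properties, such as back-action evasion. Our proofs use the Youla parameterization (Zhou et al., 1996), dissipativity theory (Willems, 1972) and the standard change of variables for state feedback synthesis (Boyd et al., 1994). The idea that extremal solutions of such matrix inequalities minimize rank is also known; see Reis (2011).

Section 2 states the control problem, and Section 3 characterizes risk-free closed-loop systems. Section 4 rewrites this property in terms of the Kalman innovation. Section 5 proves the existence criterion. Section 6 computes the cost and gives an example, and Section 7 treats the choice of measurement. Section 8 concludes. Appendix A contains a moment estimate.

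## 2. Quantum plant, classical controller and performance criterion

We follow Vladimirov, James and Petersen (2019). The $n$ plant variables $X$ satisfy $[X,X^{\rm T}]=2i\Theta$, with $\Theta$ real and antisymmetric. They and the $r$ observed variables $Z$ obey

$$
dX=(AX+EU)\,dt+B\,dW,\qquad dZ=CX\,dt+D\,dW, \tag{1}
$$

where the matrices are real and $U$ is an $\mathbb R^d$-valued actuator signal. The quantum Wiener process $W$ is in the vacuum state. It has $m$ entries, forming $m/2$ channels, and the Ito matrix $\Omega=I_m+iJ$, where $J$ is real, antisymmetric and orthogonal. For one channel, $J=\mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Physical realizability and the nondemolition property give

$$
A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0,\qquad \Theta C^{\rm T}+BJD^{\rm T}=0,\qquad D\Omega D^{\rm T}=I_r, \tag{2}
$$

after a normalization of $Z$. Thus $r\le m/2$, and equality means ideal detection of all channels.

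A *controller* is a classical system

$$
d\xi=a\xi\,dt+b\,dZ,\qquad U=c\xi, \tag{3}
$$

of any finite order, for which $\mathcal A:=\begin{bmatrix}A&Ec\\ bC&a\end{bmatrix}$ is Hurwitz. The closed-loop system is considered in its invariant state. The cost is

$$
Q_T:=\int_0^T\mathcal V^{\rm T}\mathcal V\,dt,\qquad \mathcal V:=SX+KU, \tag{4}
$$

where $\mathcal V$ has $\nu$ entries. We assume that $K$ has full column rank and rescale $U$ so that $K^{\rm T}K=I_d$. We also put $\Pi:=S^{\rm T}S$.

Let $F$ be the transfer function from $dW$ to $\mathcal V$. Transfer functions are evaluated at $s=i\lambda$ unless stated otherwise. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the associated $L^2$ norm with respect to $d\lambda/2\pi$. Put

$$
\Phi:=FF^*,\qquad \Psi:=FJF^*,\qquad \mu:=\|F\|_2^2=\mathbf E(\mathcal V^{\rm T}\mathcal V). \tag{5}
$$

The control problem is to minimize the QEF rate

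$$
\Upsilon_\theta:=-\frac1{4\pi}\int_{\mathbb R}\ln\det\Delta\,d\lambda,\qquad \Delta:=\cos(\theta\Psi)-\theta\Phi\,\mathrm{sinc}(\theta\Psi), \tag{6}
$$

subject to

$$
\theta\sup_{\lambda\in\mathbb R}\lambda_{\max}\big(\Phi\,\mathrm{tanc}(\theta\Psi)\big)<1. \tag{7}
$$

Here $\mathrm{sinc}\,z=\sin z/z$ and $\mathrm{tanc}\,z=\tan z/z$. All such functions are extended to zero by continuity, so $\Psi$ may be singular. A controller satisfying (7) is called *$\theta$-feasible*.

The expression (6) was derived in the cited papers as the growth rate of $\ln\mathbf E e^{\theta Q_T/2}$. We take (6), (7) as the definition of the problem and prove directly the time-domain statements that we make.

## 3. Risk-free closed-loop systems

Define the *risk density*

$$
\varrho(\lambda):=\mathrm{Tr}(\Phi^2+\Psi^2)=\tfrac12\|[F^*F,J]\|^2. \tag{8}
$$

Its integral determines the variance growth rate studied by Vladimirov et al. (2017). A controller is called *risk-free* if $\varrho\equiv0$. In the commutative case $\Psi=0$, this would force $F=0$.

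**Lemma 1.** *A $\theta$-feasible controller satisfies $\varrho\le\nu/\theta^2$ at all frequencies, and $\Upsilon_\theta\ge\theta\mu/2$.*

*Proof.* The matrix $H:=i\Psi$ is Hermitian, and $\Phi\pm H\succeq0$. Let $h_j$ be its eigenvalues. By (7), $0\preceq\Phi\prec H\coth(\theta H)$. Therefore

$$
\varrho=\mathrm{Tr}(\Phi^2-H^2)\le\sum_j\frac{h_j^2}{\sinh^2(\theta h_j)}\le\frac{\nu}{\theta^2}.
$$

In an eigenbasis of $H$, we have $\Phi_{jj}\ge|h_j|$. Hadamard's inequality for the positive definite matrix $H\coth(\theta H)-\Phi$ gives

$$
\det\Delta\le\prod_j\Big(e^{-\theta|h_j|}-(\Phi_{jj}-|h_j|)\frac{\sinh(\theta h_j)}{h_j}\Big).
$$

The $j$th factor is positive and at most $e^{-\theta|h_j|}(1-\theta(\Phi_{jj}-|h_j|))\le e^{-\theta\Phi_{jj}}$. Hence $-\ln\det\Delta\ge\theta\,\mathrm{Tr}\,\Phi$. ∎

**Theorem 1.** *The following properties of a controller are equivalent:*

1. *it is $\theta$-feasible for all $\theta>0$;*
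2. *it is risk-free;*
3. *the variance of $Q_T$ is bounded over $T>0$.*

*In this case, $\Upsilon_\theta=\theta\mu/2$ for all $\theta>0$. Moreover, let $w\ge0$ be Lipschitz on $\mathbb R$, supported in $[0,1]$ and of unit integral. Then the tapered cost $Q_T^w:=\int w(t/T)\mathcal V^{\rm T}\mathcal V\,dt$ satisfies, for every real $\theta$,*

$$
\mathrm{var}\,Q_T^w=O(1/T),\qquad \ln\mathbf Ee^{\theta Q_T^w/2}=\tfrac12\theta\mu T+O(1/T),\qquad T\to\infty. \tag{9}
$$

*Proof.* Lemma 1 shows that 1 implies 2. If $\varrho=0$, the positive semi-definite matrices $\Phi\pm H$ have a traceless product. Their ranges are then orthogonal, so $\Phi=|H|$. Consequently, $\theta\Phi\,\mathrm{tanc}(\theta\Psi)=\tanh(\theta\Phi)$ and $\Delta=e^{-\theta\Phi}$. This proves 1 and the formula for $\Upsilon_\theta$.

Realize the invariant state as $\mathcal V(t)=\int_{-\infty}^t\phi(t-\tau)\,dW(\tau)$, where $\phi$ is the exponentially decaying impulse response of $F$. Let $\mathcal F$ be the convolution with $\phi$ on $L^2(\mathbb R)$. Let $w_T$ be either the indicator of $[0,T]$ or $w(\cdot/T)$. The corresponding cost is the quadratic form of the field associated with the trace class operator $\mathcal M=\mathcal F^\dagger w_T\mathcal F$. By Lemma 5 of Appendix A, its variance is the squared Hilbert–Schmidt norm of

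$$
[\mathcal M,J]=w_T[\mathcal F^\dagger\mathcal F,J]+\big[[\mathcal F^\dagger,w_T]\mathcal F,J\big].
$$

The first term has squared norm $\frac1\pi\int w_T^2\,dt\int\varrho\,d\lambda$. The squared norm of the second is at most a constant times

$$
\int_0^\infty\|\phi(\tau)\|^2\int_{\mathbb R}|w_T(t+\tau)-w_T(t)|^2\,dt\,d\tau .
$$

For the indicator, the inner integral is at most $2\tau$, so 2 and 3 are equivalent. For the taper, it is at most $\tau^2T^{-1}\int\dot w^2$. Since the operator norm of $\mathcal M$ is bounded in $T$, Lemma 5 gives (9). ∎

Thus the tapered cost of a risk-free system has mean $\mu T$, while its standard deviation tends to zero. With a sharp cutoff, the endpoints can contribute a nonzero variance, and we do not claim that $\mathbf Ee^{\theta Q_T/2}$ is finite for all $\theta$.

## 4. Innovation representation of the risk density

Put $A_0:=A-EK^{\rm T}S$ and $S_0:=(I_\nu-KK^{\rm T})S$. From now on, we assume:

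**(A1)** The pair $(A,E)$ is stabilizable, and $(A_0,S_0)$ is detectable.

**(A2)** The Riccati equation $A\Sigma+\Sigma A^{\rm T}+BB^{\rm T}=LL^{\rm T}$, with $L:=\Sigma C^{\rm T}+BD^{\rm T}$, has a symmetric solution for which $A_L:=A-LC$ is Hurwitz.

Assumption (A1) covers stabilizable plants with the conventional positive definite weights on $X$ and $U$. It also covers filtering for stable plants.

Let $B_L:=B-LD$, $G(s):=(sI-A_L)^{-1}$ and $N:=D+CGB_L$. A *stable pair* consists of real rational, stable, strictly proper matrices $\hat x,u$ with $(sI-A_0)\hat x=Eu+L$.

**Lemma 2.** *The transfer functions produced by controllers are exactly*

$$
F=SGB_L+kN,\qquad k:=S_0\hat x+Ku, \tag{10}
$$

*where $(\hat x,u)$ is a stable pair. A pair of McMillan degree $j$ is realized by a controller of order at most $n+j$.*

*Proof.* Consider the Kalman filter $d\hat X=(A\hat X+EU)dt+L\,d\tilde Z$, with innovation $d\tilde Z=dZ-C\hat X dt$. The transfer functions from $dW$ to $X-\hat X$ and $d\tilde Z$ are $GB_L$ and $N$. For a controller (3), the process $(\hat X,\xi)$ is driven by $d\tilde Z$ and has the Hurwitz drift matrix $\mathcal A$. The transfer functions from $d\tilde Z$ to $\hat X$ and $U+K^{\rm T}S\hat X$ form the required pair.

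Conversely, choose $c_0$ with $A+Ec_0$ Hurwitz. Put $U=c_0\hat X+\eta$, where $\eta$ is the output of a minimal realization of $u-(K^{\rm T}S+c_0)\hat x$ driven by $d\tilde Z$. This realizes the pair. The closed-loop system is a cascade of stable systems for $X-\hat X$, $\eta$ and $\hat X$. ∎

By (2) and (A2), the Hermitian matrix $\Gamma:=\Sigma+i\Theta$ satisfies

$$
A_L\Gamma+\Gamma A_L^{\rm T}+B_L\Omega B_L^{\rm T}=0,\qquad \Gamma C^{\rm T}=-B_L\Omega D^{\rm T}. \tag{11}
$$

Append rows to $D$ to obtain a real $(\frac m2\times m)$-matrix $\tilde D$ with $\tilde D\Omega\tilde D^{\rm T}=I$, and put $V:=\Omega\tilde D^{\rm T}$. Since $\Omega/2$ is an orthogonal projection of rank $m/2$, we have $VV^*=\Omega$. Thus $\Gamma$ is the controllability Gramian of $(A_L,B_LV)$. Its range is $A_L$-invariant and contains that of $B_LV$. We can therefore fix a complex matrix $C_\perp$ such that

$$
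\Gamma\tilde C^{\rm T}=-B_LV,\qquad \tilde C:=\begin{bmatrix}C\\ C_\perp\end{bmatrix}. \tag{12}
$$

The block $C_\perp$ is absent for ideal detection. Define a complex symmetric matrix $Y$ and a real matrix $\mathcal O\succeq0$ by

$$
A_LY+YA_L^{\rm T}+\Gamma^{\rm T}\Pi\Gamma=0,\qquad A_L^{\rm T}\mathcal O+\mathcal OA_L+C^{\rm T}C=0. \tag{13}
$$

We write $f^\sim(s):=f(-s)^{\rm T}$, without complex conjugation. For real rational $f$, this equals $f^*$ on the imaginary axis.

**Lemma 3.** *For any stable pair, put*

$$
f:=S\Gamma G^\sim\tilde C^{\rm T}+[\,k\ \ 0\,],\qquad g:=\tilde CG\big(Y\tilde C^{\rm T}+[\,\Gamma^{\rm T}S^{\rm T}k\ \ 0\,]\big).
$$

*Then*

$$
\varrho=\|f^\sim f\|^2,\qquad f^\sim f=g+g^\sim+\mathrm{diag}(k^\sim k,0),\qquad \mu=\mathrm{Tr}(\Pi\Sigma)+\|k\|_2^2. \tag{14}
$$

*Also, $\Gamma\mathcal O\Gamma\preceq\Gamma$, with equality if $r=m/2$. Finally, $\tilde CGYC_\perp^{\rm T}\equiv0$ if and only if $YC_\perp^{\rm T}=0$.*

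*Proof.* Put $R:=I+V^*B_L^{\rm T}G^*\tilde C^{\rm T}$. By (11), $GB_L\Omega B_L^{\rm T}G^*=G\Gamma+\Gamma G^*$. Together with (12), this gives

$$
GB_LVR=\Gamma G^*\tilde C^{\rm T},\qquad R^*R=R+\overline{\tilde C}\,\Gamma G^*\tilde C^{\rm T}=I. \tag{15}
$$

Since $NV=[\,I_r\ \ 0\,]R^*$, it follows from (10) that $f=FVR$. Both $R$ and $R^\sim$ are unitary, so

$$
\|f^\sim f\|^2=\|V^{\rm T}F^*FV\|^2=\mathrm{Tr}\big(F\Omega F^*F\overline\Omega F^*\big)=\varrho .
$$

The second identity in (14) follows from $G\Gamma^{\rm T}\Pi\Gamma G^\sim=GY+YG^\sim$.

Since $\mathrm{Tr}\,\Psi$ is odd in $\lambda$, we have $\mu=\|FV\|_2^2=\|f\|_2^2$. The two terms of $f$ are antistable and stable, and hence orthogonal in $L^2$. By (15), the first has squared norm $\mathrm{Tr}(\Pi\Gamma)=\mathrm{Tr}(\Pi\Sigma)$. This proves (14).

Multiply the first equality of (15) by its adjoint and integrate. By Plancherel's theorem,

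$$
\Gamma=\Gamma\int_0^\infty e^{tA_L^{\rm T}}\tilde C^{\rm T}\overline{\tilde C}e^{tA_L}\,dt\;\Gamma .
$$

This implies the assertion on $\Gamma\mathcal O\Gamma$. The complex conjugate identity shows that $\tilde CGv\equiv0$ implies $v=0$ for $v\in\mathrm{im}\,\Gamma^{\rm T}$. This subspace is $A_L$-invariant, so it contains $\mathrm{im}\,Y$ by (13). The last assertion follows. ∎

## 5. Necessary and sufficient conditions for absence of breakdown

Consider the following deterministic system, with state $(\hat x,\zeta)\in\mathbb R^n\times\mathbb C^n$ and inputs $u\in\mathbb R^d$, $q\in\mathbb R^r$:

$$
\begin{aligned}
\dot{\hat x}&=A_0\hat x+Eu+Lq,\\
\dot\zeta&=A_L\zeta+\Gamma^{\rm T}S^{\rm T}(S_0\hat x+Ku)+YC^{\rm T}q.
\end{aligned} \tag{16}
$$

Its real outputs, of dimensions $\nu$, $r$ and $m-r$, are

$$
y_0:=S_0\hat x,\qquad y_1:=-\mathrm{Re}(C\zeta),\qquad y_2:=\big(\mathrm{Im}(C\zeta),\,\mathrm{Re}(C_\perp\zeta),\,\mathrm{Im}(C_\perp\zeta)\big).
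$$

Regard (16) as a real system and take its quotient by the unobservable subspace. The result is an observable system

$$
\dot x=\mathsf Ax+\mathsf Eu+\mathsf Bq,\qquad y_j=\mathsf C_jx, \tag{17}
$$

of order $\ell\le3n$. By (A1) and (A2), the system (16) is detectable from $y_0$ alone, and so is its quotient.

We use the same letters for signals and for their transfer functions from $q$. For a stable pair, the blocks of $g$ in Lemma 3 are

$$
g_{11}=C\zeta=-y_1+iy',\qquad g_{21}=C_\perp\zeta,\qquad \begin{bmatrix}g_{12}\\ g_{22}\end{bmatrix}=\tilde CGYC_\perp^{\rm T}, \tag{18}
$$

where $y'$ is the first block of $y_2$. Also, $k^\sim k=y_0^\sim y_0+u^\sim u$, because $K^{\rm T}S_0=0$.

For real symmetric matrices $\mathsf P$ of order $\ell$, put

$$
\mathcal R(\mathsf P):=\mathsf{EE}^{\rm T}-\mathsf{AP}-\mathsf{PA}^{\rm T}-\mathsf{PC}_0^{\rm T}\mathsf C_0\mathsf P
$$

and consider the constraints

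$$
\mathsf P\succeq0,\qquad \mathsf{PC}_1^{\rm T}=\mathsf B,\qquad \mathsf{PC}_2^{\rm T}=0,\qquad \mathcal R(\mathsf P)\succeq0. \tag{19}
$$

By the Schur complement, the last constraint is a linear matrix inequality.

Let $\mathsf C$ be the matrix obtained by stacking $\mathsf C_0,\mathsf C_1,\mathsf C_2$. Let $\iota_0,\iota_1,\iota_2$ be the corresponding block columns of $I_{\nu+m}$, and put $\mathsf G(s):=(sI-\mathsf A)^{-1}$. We will use the dual system and supply rate

$$
\dot z=\mathsf A^{\rm T}z+\sum_{j=0}^2\mathsf C_j^{\rm T}p_j,\qquad \sigma:=|\mathsf E^{\rm T}z|^2+|p_0|^2+2z^{\rm T}\mathsf Bp_1. \tag{20}
$$

**Lemma 4.** *The constraints (19) are feasible if and only if $\int_0^T\sigma\,dt\ge0$ for all $T$ and all trajectories of (20) with $z(0)=0$ and square integrable inputs. In this case, they have a greatest solution $\mathsf P_+$. If $\mathcal R(\mathsf P_+)=\mathsf{HH}^{\rm T}$, where $\mathsf H$ has full column rank $\rho$, then*

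$$
\mathsf W(s):=\big[\,\mathsf{CGH}\quad \iota_0-\mathsf{CGP}_+\mathsf C_0^{\rm T}\,\big]
$$

*has rank $\rho+\nu$ for all but finitely many $s$. In particular, $\rho\le m$.*

*Proof.* The last three conditions of (19) say exactly that $\frac d{dt}z^{\rm T}\mathsf Pz\le\sigma$ for all states and inputs. This proves the "only if" part.

For the converse, we use the required supply theorem (Willems, 1972). Suppose a controllable linear system has a quadratic supply rate whose integral is nonnegative along all trajectories from the origin. Then the infimum of this integral over trajectories from $0$ to $z$ is a nonnegative quadratic form in $z$. It is the greatest quadratic form satisfying the dissipation inequality. The system (20) is controllable because (17) is observable, so this provides $\mathsf P_+$.

Take a real $s<0$ outside the spectrum of $\mathsf A$, and let $(\alpha,\beta)$ be a real null vector of $\mathsf W(s)$. Put $v:=\mathsf G(s)(\mathsf H\alpha-\mathsf P_+\mathsf C_0^{\rm T}\beta)$. Then

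$$
\mathsf C_0v=-\beta,\qquad \mathsf C_1v=0,\qquad \mathsf C_2v=0,\qquad (\mathsf A+\mathsf P_+\mathsf C_0^{\rm T}\mathsf C_0)v=sv-\mathsf H\alpha .
$$

It follows that

$$
\mathcal R(\mathsf P_++\delta vv^{\rm T})=(\mathsf H+\delta v\alpha^{\rm T})(\mathsf H+\delta v\alpha^{\rm T})^{\rm T}+\big(2\delta|s|-\delta^2(|\alpha|^2+|\beta|^2)\big)vv^{\rm T}.
$$

Thus $\mathsf P_++\delta vv^{\rm T}$ satisfies (19) for small $\delta>0$. Maximality forces $v=0$, and then $\beta=0$ and $\alpha=0$. The rational matrix $\mathsf W$ therefore has full column rank at one point, and hence at all but finitely many. It has $\nu+m$ rows, so $\rho\le m$. ∎

**Theorem 2.** *Under (A1) and (A2), the following are equivalent:*

*(a) for every $\theta>0$, there is a $\theta$-feasible controller;*

*(b) there is a risk-free controller;*

*(c) $YC_\perp^{\rm T}=0$, and there are $\mathsf P\succeq0$ and $\mathsf H\in\mathbb R^{\ell\times d}$ such that*

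$$
\mathcal R(\mathsf P)=\mathsf{HH}^{\rm T},\qquad \mathsf{PC}_1^{\rm T}=\mathsf B,\qquad \mathsf{PC}_2^{\rm T}=0; \tag{21}
$$

*(d) $YC_\perp^{\rm T}=0$, the constraints (19) are feasible, and $\mathrm{rank}\,\mathcal R(\mathsf P_+)\le d$.*

*If these conditions hold, there is a risk-free controller of order at most $4n$. The rank condition in (d) is automatic when $d\ge m$.*

*Proof.* Theorem 1 gives (b)⇒(a), and (d)⇒(c) is immediate. The last assertion follows from Lemma 4.

**(c)⇒(b).** By (21), $|\mathsf H^{\rm T}v|=|\mathsf E^{\rm T}v|$ for $v\in\ker\mathsf P$. After multiplying $\mathsf H$ on the right by an orthogonal matrix, we may assume that $\mathsf H^{\rm T}=\mathsf E^{\rm T}$ on $\ker\mathsf P$. Then $\mathsf H^{\rm T}-\mathsf E^{\rm T}=\mathsf{FP}$ for some matrix $\mathsf F$, and (21) gives

$$
(\mathsf A+\mathsf{EF})\mathsf P+\mathsf P(\mathsf A+\mathsf{EF})^{\rm T}+\mathsf P(\mathsf C_0^{\rm T}\mathsf C_0+\mathsf F^{\rm T}\mathsf F)\mathsf P=0 .
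$$

Hence $\mathrm{im}\,\mathsf P$ is invariant under $\mathsf A+\mathsf{EF}$. It contains $\mathrm{im}\,\mathsf B$ and is annihilated by $\mathsf C_2$. Apply the feedback $u=\mathsf Fx$ to (17). On $\mathrm{im}\,\mathsf P$, where $\mathsf P$ is invertible, we obtain

$$
y_2=0,\qquad \frac d{dt}\,x^{\rm T}\mathsf P^{-1}x=2q^{\rm T}y_1-|y_0|^2-|u|^2. \tag{22}
$$

By (22), an eigenvector of the restricted closed-loop matrix with eigenvalue in the closed right half-plane would be annihilated by $\mathsf C_0$ and $\mathsf F$. This contradicts the detectability of $(\mathsf A,\mathsf C_0)$. The restricted matrix is thus Hurwitz, and the transfer functions $u,y_0$ are stable and strictly proper.

Apply the same feedback to (16). Since $(A_0,S_0)$ is detectable, $\hat x$ is also stable. We obtain a stable pair of degree at most $3n$, and Lemma 2 realizes it by a controller of order at most $4n$. Integrating (22) for arbitrary compactly supported $q$ gives $y_1+y_1^\sim=k^\sim k$. Together with $y_2=0$ and $YC_\perp^{\rm T}=0$, this yields $\varrho=0$ by (14) and (18).

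**(a)⇒(d).** Take $\theta$-feasible controllers along a sequence $\theta\to\infty$, and put $\varepsilon:=\sqrt\nu/\theta$. Their orders need not be bounded.

*Step 1: approximate constraints.* Lemmas 1 and 3 give

$$
\|g+g^\sim+\mathrm{diag}(k^*k,0)\|\le\varepsilon. \tag{23}
$$

By definition, $\|g\|\le\mathrm{const}\,(1+\|k\|)/(1+|\lambda|)$, and $\|k\|$ is even in $\lambda$. Thus (23) bounds $k$ uniformly in $\lambda$ and along the sequence. Consequently, $\|g\|\le\mathrm{const}/(1+|\lambda|)$.

The Hermitian part of the first diagonal block in (23) gives

$$
\|k^*k-y_1-y_1^*\|\le\varepsilon. \tag{24}
$$

The skew Hermitian part of that block and the remaining blocks show that $y'+y'^\sim$, $g_{21}+g_{12}^\sim$ and $g_{22}+g_{22}^\sim$ tend to zero uniformly. By dominated convergence, they also tend to zero in $L^2$. Their stable and antistable parts are orthogonal, so each part tends to zero. The blocks $g_{12},g_{22}$ do not depend on the controller and must vanish. By Lemma 3,

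$$
YC_\perp^{\rm T}=0,\qquad \|y_2\|_2\to0. \tag{25}
$$

*Step 2: feasibility of (19).* Fix a trajectory of (20) on $[0,T]$ with $z(0)=0$. Drive (17) from $x(0)=0$ by $q(t):=p_1(T-t)$, extended by zero for $t>T$, and by the control obtained from $q$ through the transfer function $u$. The function $z(T-t)^{\rm T}x(t)$ vanishes at $t=0$ and $t=T$. Integrating its derivative and completing squares gives

$$
\int_0^T\sigma\,dt=\int_0^T\Big(|\mathsf E^{\rm T}z-u|^2+|p_0+y_0|^2+\big(2q^{\rm T}y_1-|y_0|^2-|u|^2\big)+2p_2^{\rm T}y_2\Big)dt,
$$

where $z,p_0,p_2$ on the right are evaluated at $T-t$.

Extending the integral of the third term to $[0,\infty)$ can only decrease it. By (24) and Plancherel's theorem, that integral is at least $-\varepsilon\int|q|^2dt$. By (25) and the Cauchy–Schwarz inequality, the signal $y_2(t)$ tends to zero uniformly. Passing to the limit gives $\int_0^T\sigma\,dt\ge0$. Lemma 4 now provides $\mathsf P_+$, $\rho$ and $\mathsf W$.

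*Step 3: the rank bound.* On the imaginary axis, away from the poles,

$$
-\mathsf G(\mathsf{AP}_++\mathsf P_+\mathsf A^{\rm T})\mathsf G^*=\mathsf{GP}_++\mathsf P_+\mathsf G^*,\qquad \mathsf P_+\mathsf C^{\rm T}=\mathsf P_+\mathsf C_0^{\rm T}\iota_0^{\rm T}+\mathsf B\iota_1^{\rm T}.
$$

These identities and $\mathsf{HH}^{\rm T}=\mathcal R(\mathsf P_+)$ yield

$$
\mathsf{WW}^*=\mathsf{CGE}(\mathsf{CGE})^*+\iota_0\iota_0^{\rm T}+\mathsf{CGB}\iota_1^{\rm T}+\iota_1(\mathsf{CGB})^*.
$$

For each controller in the sequence, substitute $\mathsf{CGB}=\sum_j\iota_jy_j-\mathsf{CGE}u$. This gives

$$
\begin{aligned}
\mathsf{WW}^*={}&(\mathsf{CGE}-\iota_1u^*)(\mathsf{CGE}-\iota_1u^*)^*+(\iota_0+\iota_1y_0^*)(\iota_0+\iota_1y_0^*)^*\\
&+\iota_1(y_1+y_1^*-k^*k)\iota_1^{\rm T}+\iota_2y_2\iota_1^{\rm T}+\iota_1y_2^*\iota_2^{\rm T}.
\end{aligned}
$$

The first line on the right has rank at most $d+\nu$. By (24) and (25), the second tends to zero almost everywhere along a subsequence. Since $\mathsf W$ does not depend on the controller, its rank is at most $d+\nu$ almost everywhere. Lemma 4 gives $\rho\le d$. ∎

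The matrix $\mathsf P_+$ is found by maximizing $\mathrm{Tr}\,\mathsf P$ subject to (19), which is a semidefinite program. If (d) fails, there is a finite $\theta$ at which no controller of any order is feasible.

Since (19) implies $\mathsf C_1\mathsf B\succeq0$ and $\mathsf C_2\mathsf B=0$, a risk-free controller can exist only if

$$
CYC^{\rm T}\ \text{is real and negative semi-definite}. \tag{26}
$$

This condition involves neither $E$ nor $K$, so no choice of actuators can compensate for a measurement that violates it. On the other hand, (7) is an open condition. A risk-free controller therefore remains feasible at any prescribed $\theta$ under sufficiently small perturbations of the plant and the measurement.

## 6. Cost of risk-free control

Let $\mu_0$ be the optimal LQG cost, that is, the infimum of $\mu$ over controllers. Put

$$
\Sigma_{\rm s}:=\Sigma-\Sigma\mathcal O\Sigma,\qquad \mu_*:=\mathrm{Tr}\big(\Pi(\Sigma_{\rm s}+\Theta\mathcal O\Theta^{\rm T})\big).
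$$

The matrix $\Sigma_{\rm s}$ is the steady-state smoothing error covariance of the classical system with the same matrices as (1); see Kailath et al. (2000). The number $\mu_*$ does not depend on $E$ or $K$.

**Theorem 3.** *Suppose (A1) and (A2) hold and a risk-free controller exists. Then every such controller has $\mu=\mu_*$, and*

$$
\mu_*\le2\,\mathrm{Tr}(\Pi\Sigma_{\rm s})\le2\mu_0, \tag{27}
$$

*with equality in the first inequality if $r=m/2$. For every $\theta>0$, its QEF rate is at most twice the infimum over $\theta$-feasible controllers. Furthermore,*

$$
\mu_*-O(\theta^{-1/2})\le\frac2\theta\inf\Upsilon_\theta\le\mu_*,\qquad\theta\to\infty. \tag{28}
$$

*Proof.* For any controller, the first block column of $f$ is $\alpha+i\beta$, where

$$
\alpha:=S\Sigma G^\sim C^{\rm T}+k,\qquad \beta:=S\Theta G^\sim C^{\rm T}
$$

are real rational. We have $\|\alpha\|_2^2=\mathrm{Tr}(\Pi\Sigma\mathcal O\Sigma)+\|k\|_2^2$ and $\|\beta\|_2^2=\mathrm{Tr}(\Pi\Theta\mathcal O\Theta^{\rm T})$. The trace of the first diagonal block of $f^\sim f$ has real part $\|\alpha\|^2-\|\beta\|^2$. Therefore, (14) gives

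$$
\mu-\mu_*=\|\alpha\|_2^2-\|\beta\|_2^2,\qquad \big|\|\alpha\|^2-\|\beta\|^2\big|\le\sqrt{r\varrho}. \tag{29}
$$

In particular, $\varrho=0$ implies $\mu=\mu_*$.

The real part of $\Gamma\mathcal O\Gamma\preceq\Gamma$ reads $\Theta\mathcal O\Theta^{\rm T}\preceq\Sigma_{\rm s}$, with equality if $r=m/2$. Also, $\Sigma_{\rm s}\preceq\Sigma$, and $\mathrm{Tr}(\Pi\Sigma)\le\mu_0$ by (14). This proves (27).

Lemma 1 and Theorem 1 give $\theta\mu_0/2\le\inf\Upsilon_\theta\le\theta\mu_*/2$, which proves the factor of two. Finally, by (29) and Lemma 1, every $\theta$-feasible controller satisfies

$$
\frac2\theta\Upsilon_\theta\ge\mu\ge\mu_*-\frac1{2\pi}\int_{\mathbb R}\min\Big(\frac{\sqrt{r\nu}}\theta,\|\beta\|^2\Big)d\lambda .
$$

The function $\|\beta\|^2$ does not depend on the controller and is $O(\lambda^{-2})$ at infinity. The integral is thus $O(\theta^{-1/2})$. ∎

**Example.** Consider a cavity with $\Theta=J=\mathbf J$ and $e_1:=(1,0)^{\rm T}$:

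$$
dX=(-X+2e_1U)\,dt-\sqrt2\,dW,\qquad dZ=\sqrt2X_1\,dt+dW_1,\qquad \mathcal V=(X_1,\sqrt2X_2,U)^{\rm T}.
$$

Here $\Sigma=I_2$ and $L=0$. The LQG controller is $U=0$, with $\mu_0=3$. For it, (7) reads $\sqrt2\tanh(2\sqrt2\,\theta)<1$, so it breaks down at $\theta\approx0.312$.

Now take $a=-I_2+2\sqrt2\,\mathbf J$, $b=e_1$ and $c=\sqrt2e_1^{\rm T}$, a controller of the same order as the plant. The closed-loop eigenvalues are $-1,-1,-1\pm2i$. With $\chi(s):=s^2+2s+5$,

$$
F=\begin{bmatrix}-\dfrac{\sqrt2(s^2+7)}{(s+1)\chi}&0\\[2mm] 0&-\dfrac2{s+1}\\[2mm] \dfrac{\sqrt2(s-1)}\chi&0\end{bmatrix},\qquad F^*F=\frac4{1+\lambda^2}I_2 .
$$

This controller is risk-free, with $\mu=\mu_*=4$ and $\Upsilon_\theta=2\theta$ for all $\theta>0$. If the weights of $X_1$ and $X_2$ are interchanged, then $CYC^{\rm T}=1$. Condition (26) fails, and breakdown is unavoidable for this measurement.

## 7. Choice of measurement for risk-free filtering

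We now consider filtering: $A$ is Hurwitz, $E=0$, $K=-I_n$ and $S=\sqrt\Pi$ with $\Pi\succ0$. The controller is then an *observer* whose output estimates $SX$. Assumption (A1) holds, and $k$ in (10) can be any real rational, stable, strictly proper matrix.

We assume that $\Theta$ is nonsingular, so that (2) determines $C$ from $D$. An *idle channel* is an additional vacuum channel whose columns in $B$ are zero. Mixing such a channel with the plant output is how heterodyne detection is implemented.

**Theorem 4.** *In this filtering problem, let $n=2$, with arbitrary $m$ and $\Pi\succ0$. After one idle channel is appended, there are an ideal measurement matrix $D$ and a risk-free observer of order at most three.*

*Proof. Step 1: a disc of measurements.* For $n=2$, (2) gives $BJB^{\rm T}=-(\mathrm{Tr}A)\Theta$, which is nonsingular. Hence $\mathbb R^m=\mathrm{im}\,B^{\rm T}\oplus\ker(BJ)$, and the form defined by $J$ is nondegenerate on both summands.

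Choose $D_0$ with $m/2-1$ independent rows in $\ker(BJ)$ such that $D_0JD_0^{\rm T}=0$. Choose $B_0\in\mathbb R^{2\times2}$ with $B_0\mathbf JB_0^{\rm T}=-BJB^{\rm T}$. For $P$ in the disc $\mathbb D:=\{P\in\mathbb R^{2\times2}:P=P^{\rm T}\succeq0,\ \mathrm{Tr}P=1\}$, put

$$
M:=\begin{bmatrix}PB&(I_2-P)B_0\\ D_0&0\end{bmatrix},\qquad D:=(MM^{\rm T})^{-1/2}M .
$$

The direct sum decomposition and invertibility of $B_0$ show that $M$ has full row rank $m/2+1$. Since $\det P=\det(I_2-P)$, we have $M\,\mathrm{diag}(J,\mathbf J)M^{\rm T}=0$. Thus $D$ is an ideal measurement of the augmented field, and (2) gives $\mathrm{im}\,C^{\rm T}=\mathrm{im}\,P$.

For the augmented plant, with its matrices again denoted by $B$ and $J$,

$$
D+C(sI-A)^{-1}B=D\big(I-JB^{\rm T}\Theta^{-1}(sI-A)^{-1}B\big).
$$

The last factor has determinant $\det(sI+A)/\det(sI-A)$. The left-hand side therefore has full row rank on the imaginary axis. For Hurwitz $A$, this implies (A2); see Zhou et al. (1996, Chapter 13). By uniqueness of the stabilizing solution and the implicit function theorem, $\Sigma$ and $A_L$ are continuous on $\mathbb D$.

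*Step 2: fulfilling (26).* By Lemma 3, $\Gamma\mathcal O\Gamma=\Gamma$. Since $\mathcal O$ is real and $\Gamma$ is not, $\Gamma$ is singular. Thus $\Gamma=\gamma\gamma^*$ for some $\gamma\in\mathbb C^2$. Its real and imaginary parts are independent because $\Theta\ne0$. Taking its first entry positive makes $\gamma$ continuous on $\mathbb D$.

The range of $\Gamma$ is $A_L$-invariant, so $A_L\bar\gamma=\omega\bar\gamma$ with $\mathrm{Re}\,\omega<0$. By (13),

$$
Y=\eta\,\bar\gamma\bar\gamma^{\rm T},\qquad \eta:=-\frac{\gamma^{\rm T}\Pi\gamma}{2\omega}.
$$

If $\eta$ vanishes at some $P$, then $k=0$ gives $g=0$, and the Kalman filter is risk-free. Otherwise, put $v_\varphi:=(\cos\varphi,\sin\varphi)^{\rm T}$ and consider the loops

$$
[0,\pi]\ni\varphi\mapsto\eta(P)\big(v_\varphi^{\rm T}\bar\gamma(P)\big)^2,\qquad P=\tau v_\varphi v_\varphi^{\rm T}+\tfrac{1-\tau}2I_2,\qquad 0\le\tau\le1 .
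$$

They form a homotopy in $\mathbb C\setminus\{0\}$. At $\tau=0$, the function $v_\varphi^{\rm T}\bar\gamma$ traverses half of an ellipse centred at the origin, so the winding number is $\pm1$. The loop at $\tau=1$ must therefore meet the negative real axis.

Fix the corresponding $P$. An orthogonal transformation of $Z$ leaves $C$ with a single nonzero row $v^{\rm T}$, placed first, and $\beta:=-\eta(v^{\rm T}\bar\gamma)^2>0$.

*Step 3: the observer.* Put $z:=(v^{\rm T}\bar\gamma)S\gamma$, so that $z^{\rm T}z=2\omega\beta\ne0$. Define

$$
h:=\mathbf J\,\mathrm{Im}\,z-\mathrm{Re}\,z,\qquad \kappa:=\frac{|h|^2}{2\beta},\qquad k_1(s):=-\frac h{s+\kappa}.
$$

Then $(z+h)^{\rm T}(z+h)=0$. Hence $h\ne0$, $\kappa>0$ and $z^{\rm T}h=-\beta(\omega+\kappa)$. Let $k$ have first column $k_1$ and all other columns zero. The only nonzero entry of $g$ is its first diagonal entry,

$$
\frac{-\beta+z^{\rm T}k_1}{s-\omega}=-\frac\beta{s+\kappa}.
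$$

Since $k_1^\sim k_1=2\beta\kappa/(\kappa^2-s^2)$, the identity (14) gives $\varrho=0$. The observer is the Kalman estimate $S\hat X$ minus the output of the first-order filter $k$ driven by the innovation. Its order is three. ∎

For several modes, both outcomes occur. We call the plant *passive* if $\Theta=\mathbf J\otimes I_{n/2}$, $BJ=\Theta B$ and $A+A^{\rm T}+BB^{\rm T}=0$.

**Theorem 5.** *(i) For every stable passive one-channel plant, there is a nonempty open set of weights $\Pi\succ0$, each of which admits a risk-free observer with a measurement $D=(\cos\varphi,\sin\varphi)$.*

*(ii) There are a stable passive two-mode plant and a weight $\Pi\succ0$ for which no $D$, with any number of idle channels, admits a risk-free observer.*

*Proof.* For a stable passive plant and any $D$, (2) gives $C=-DB^{\rm T}$ and $A\Theta=\Theta A$. Hence $\Sigma=I_n$ and $L=0$. Since $\Gamma^{\rm T}\Gamma=0$, the matrix $Y$ is a linear function of $\Pi$ which vanishes at $I_n$. It does not depend on $D$.

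(i) The vector $\Gamma C^{\rm T}=-B\Omega D^{\rm T}$ depends on $\varphi$ through the factor $e^{i\varphi}$, and $\Gamma$ commutes with $A^{\rm T}$. By (13), $CYC^{\rm T}$ depends on $\varphi$ through $e^{2i\varphi}$. We can thus choose $\varphi$ so that $CYC^{\rm T}=-\beta$, where $\beta$ is the modulus of a linear function of $\Pi$.

This function is not identically zero. Indeed, $\mathrm{Re}(CYC^{\rm T})=\mathrm{Tr}(\Pi(\mathcal O-\Theta\mathcal O\Theta^{\rm T}))$. The equality $\mathcal O=\Theta\mathcal O\Theta^{\rm T}$ would imply $C^{\rm T}C=\Theta C^{\rm T}C\Theta^{\rm T}$, which is impossible because $C^{\rm T}$ and $\Theta C^{\rm T}$ are nonzero and orthogonal. Consequently, the open set

$$
\big\{\Pi\succ\tfrac12I_n:\ 2\|A\|\,\|B\|^2\|Y\|^2<\beta\big\}
$$

is nonempty: along a suitable line $\Pi=I_n+\delta\Pi'$, the left side of the inequality is quadratic in $\delta$, while $\beta$ is a positive multiple of $|\delta|$.

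Fix $\Pi$ in this set. In (16), the variable $\hat x$ plays no role, and $\zeta$ can be restricted to $\mathrm{im}\,\Gamma^{\rm T}$, a real space of dimension $n$. Since $|\Gamma^{\rm T}v|^2=2|v|^2$ for real $v$, the matrices of this restriction satisfy

$$
\mathsf{EE}^{\rm T}\succeq I,\qquad \mathsf C_0=0,\qquad \mathsf C_1\mathsf B=\beta,\qquad \mathsf C_2\mathsf B=0 .
$$

By the choice of $\Pi$, the matrix $\mathsf P=\mathsf{BB}^{\rm T}/\beta$ satisfies (19), and so does its image in the observable quotient. As $d=n\ge m=2$, Theorem 2 applies.

(ii) Take

$$
A=I_2\otimes\begin{bmatrix}-1&0\\-2&-1\end{bmatrix},\qquad B=\sqrt2\,I_2\otimes\begin{bmatrix}1\\1\end{bmatrix},\qquad \Pi=\mathrm{diag}\Big(2I_2,\begin{bmatrix}2&1\\1&2\end{bmatrix}\Big).
$$

Let $D_1$ consist of the two columns of $D$ for the coupled channel. Then $\mathcal O=(D_1^{\rm T}D_1)\otimes I_2$. The two blocks of $\Pi$ have equal traces, so $\mu_*=\mathrm{Tr}(\Pi\Sigma)$. By Theorem 3 and (14), a risk-free observer would have $k=0$. But then $F(0)^{\rm T}F(0)$ equals $\mathrm{diag}(8,4)$ on the coupled channel, and this does not commute with $\mathbf J$. ∎

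## 8. Conclusion

For vacuum inputs, finite-order linear controllers and regular problem data, we have determined when the frequency-domain QEF control problem has no breakdown point. This happens exactly when feedback can keep the variance of the integral cost bounded. Such controllers are obtained from (21), and their mean square cost is at most twice the LQG optimum. Under ideal detection, it equals twice the weighted smoothing error.

In filtering for a stable one-mode plant with a positive definite weight, a suitable measurement always exists. For several modes, this depends on the plant and the weight. We have not determined the least order of a risk-free controller, or whether frequency-dependent detection overcomes the obstruction in Theorem 5(ii).

## Appendix A. Exponential moments of quadratic forms of vacuum fields

**Lemma 5.** *Let $\mathcal M\succeq0$ be a trace class operator on $L^2(\mathbb R,\mathbb R^m)$, with eigenvalues $\tau_j$ and orthonormal eigenfunctions $\psi_j$. Put $Q:=\sum_j\tau_j(\int\psi_j^{\rm T}dW)^2$ and $\varepsilon:=\|[\mathcal M,J]\|_{\rm HS}$. In the vacuum state, $\mathrm{var}\,Q=\varepsilon^2$. For fixed $t,b>0$,*

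$$
\mathbf Ee^{\pm t(Q-\mathbf EQ)}=1+O(\varepsilon^2),\qquad \varepsilon\to0,
$$

*uniformly over such $\mathcal M$ of operator norm at most $b$.*

*Proof.* Wick's formula gives

$$
\mathrm{var}\,Q=2\sum_{j,l}\tau_j\tau_l\big(\delta_{jl}+i\langle\psi_j,J\psi_l\rangle\big)^2=2\,\mathrm{Tr}\big(\mathcal M^2+(\mathcal MJ)^2\big)=\varepsilon^2 .
$$

On finite-particle vectors, normal ordering gives $Q-\mathbf EQ=Q^-+Q^0+Q^+$. Here $Q^+$ creates two particles and $Q^-$ is its adjoint. The term $Q^0$ is the differential second quantization of $2(\mathcal M+J\mathcal MJ^{\rm T})$, so its norm on the $2j$-particle space is at most $8bj$.

The image of the vacuum under $Q^+$ has norm $\varepsilon$. Hence the norms of $Q^\pm$ between the spaces of $2j-2$ and $2j$ particles are at most $\varepsilon\sqrt{j(2j-1)}\le\delta j$, where $\delta:=\sqrt2\,\varepsilon$. Expanding the powers of $Q^-+Q^0+Q^+$ gives

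$$
|\mathbf E(Q-\mathbf EQ)^l|\le(\mathcal D^l1)(0),\qquad \mathcal D:=(\delta+8bz+\delta z^2)\partial_z+\delta z,
$$

since $\mathcal Dz^j=\delta jz^{j-1}+8bjz^j+\delta(j+1)z^{j+1}$.

By the method of characteristics, $\sum_l t^l(\mathcal D^l1)(0)/l!$ is the Taylor series of

$$
\exp\Big(\delta\int_0^tz(\tau)\,d\tau\Big),\qquad \dot z=\delta+8bz+\delta z^2,\qquad z(0)=0 .
$$

As long as $z\le1$, we have $z(\tau)\le2\delta\tau e^{8b\tau}$. For small $\delta$, the solution is therefore real analytic on $[0,t]$ and is $O(\delta)$ there. The Taylor coefficients are nonnegative, so by Pringsheim's theorem the series converges at $t$, with sum $1+O(\delta^2)$. The even moments then show that $\mathbf E\cosh(t(Q-\mathbf EQ))<\infty$. This justifies termwise averaging of the exponential series and proves the estimate. ∎
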